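# Confidence intervals with a data-driven bandwidth in nonparametric regression: the leading coverage error, a jackknife correction and a bound for arbitrary selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undersmoothed kernel confidence intervals in heteroscedastic regression when the bandwidth is computed from the same data. The design is regular, the kernels and the regression function are smooth, and the errors are independent with bounded moments of all orders. Cramér's condition is not needed. For selectors that minimize a regular quadratic criterion we find the leading effect on coverage and remove it by adding a jackknife term to the critical value. We apply this to Neumann's plug-in selector, with a smooth weight function and a stable pilot bandwidth. His error bound improves already for the uncorrected interval, and the corrected one-sided interval attains his rate for nonrandom bandwidths, up to an arbitrarily small power of $n$. For cross-validation the correction squares his bound. Finally, any selector with values of the usual order $h$ and logarithmic spread $\sigma$ has an effect $O(\sigma\sqrt h)$ on average over points and levels. This order is attained.

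*Mathematics Subject Classification.* Primary 62G15; secondary 62G08, 62G20.

*Key words and phrases.* Nonparametric regression, bandwidth choice, coverage accuracy, Edgeworth expansion, jackknife.

## 1. Introduction

Consider the model
$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with fixed design points in $[0,1]$ and independent centered errors whose laws may vary with $i$. A confidence interval for $m(x_0)$ needs a bandwidth, which in practice is computed from the observations that also enter the interval. We ask what this does to the coverage probability.

Neumann [12] selects the bandwidth $\widehat h$ of a kernel estimator of order $r$ by a version of the plug-in rule of Härdle, Hall and Marron [10]. He subtracts a bias estimate built from a kernel of order $s$ and the same bandwidth, studentizes, and adjusts the quantile for skewness. For $m\in C^{2r+s}$ and under Cramér's condition, his Theorem 4.2 bounds the one-sided coverage error by
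$$O\big(n^{-(s\wedge 2r)/(2r+1)}+n^{\delta-\Delta'}\big),\qquad \Delta'=\frac{r+1}{2r+1}\wedge\frac{2s}{2s+4r+1},\tag{1.1}$$
for every $\delta>0$. The first term is the error at a nonrandom bandwidth. The second is due to $\widehat h$, and it is the larger one for all $r,s\ge2$. For cross-validation he reports the bound $O(n^{\delta-1/(2r+1)})$. He suggests that the quantile might be adjusted for the randomness of $\widehat h$, but does not carry this out.

Calonico, Cattaneo and Farrell [3], [4] developed the coverage theory of such robustly bias-corrected intervals for local polynomials. In the case corresponding to $r=s=2$ their two-sided error is $O(n^{-4/5})$, but the bandwidths in their expansions are nonrandom. Hall and Kang [9] and Imai and Nishiyama [11] expand the distribution of a density estimator with a plug-in bandwidth. The latter paper identifies the contributions of the selector and its pilot, and is the closest predecessor of Theorem 4.1(i) below. Armstrong and Kolesár [1] allow arbitrary selectors by enlarging the critical value, which makes the intervals conservative.

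We prove three results. They assume a regular design, infinitely differentiable kernels, $m\in C^{r+s}$ and uniformly bounded moments.

*The leading term.* For a class of selectors minimizing a quadratic criterion we compute the leading effect of $\widehat h$. For the plug-in rule, $n^{\delta-\Delta'}$ in (1.1) is replaced by $n^{-\Delta^*}$, where
$$\Delta^*=\frac{r+1}{2r+1}\wedge\Big(\frac1{2r+1}+\frac{2s-1}{2s+4r+1}\Big).\tag{1.2}$$
Always $\Delta^*\ge\Delta'$, with strict inequality for $s\le2r+2$. Here we need $m\in C^{2r}$, a smooth weight function in the criterion, a restricted search range, and the stability condition (2.5) on the pilot bandwidth. A fully data-driven pilot satisfying (2.5) is given.

*A correction.* An explicit jackknife term in the critical value removes this effect, while the bandwidth and the estimator stay unchanged. For the same plug-in rule the one-sided error becomes
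$$O\big(n^{-s/(2r+1)}+n^{\delta-2r/(2r+1)}\big),$$
so the selection term in (1.1) disappears. For $r=s=2$ the two-sided error falls from the exact order $n^{-28/65}$ to $O(n^{\delta-4/5})$. For cross-validation over the same range, the corrected error is $O(n^{\delta-2/(2r+1)})$.

*Arbitrary selectors.* Let $\widehat h$ be any function of the data with values of order $h=n^{-1/(2r+1)}$, and let $\sigma$ measure the spread of $\log\widehat h$. Its effect, averaged over points and nominal levels, is $O(\sigma\sqrt h)$. Neither consistency nor smoothness of the selector is required. The order is sharp, and the bound fails at a single prescribed point.

The comparison with a bandwidth that ignores the observations near $x_0$ is taken from [12]. The correction is related to Stein's divergence formula [14] and to the infinitesimal jackknife, which Efron [5] applies after model selection. Our treatment of high frequencies follows the conditioning method for $U$-statistics [2]. That the kernel can supply the smoothing otherwise provided by Cramér's condition is familiar from density estimation [7]. The third result is in the spirit of the information bounds of Russo and Zou [13], and coverage at most points was advocated by Hall and Horowitz [8].

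## 2. Data-driven bandwidth selectors

The assumptions and proofs are collected in the Appendix. Put
$$h_*=n^{-1/(2r+1)},\qquad k=nh_*=h_*^{-2r},\qquad \mathrm D=h\,\frac{d}{dh}.$$
For a large fixed $C_0$ let $\mathcal H=[h_*/C_0,C_0h_*]$ and $J=\{i:|x_i-x_0|\le3C_0h_*\}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\lambda})$ for every $\lambda$. Adapting a notation of [12], we write $X_n=\widetilde O(\gamma_n)$ if $|X_n|\le n^\delta\gamma_n$ w.o.p. for every $\delta>0$.

Let $\mathcal C_i$ be the set of points of $[0,1]$ whose nearest design point is $x_i$, and let $\ell_i$ be its length. The Gasser–Müller weights of the kernel $w$ of order $r$ are
$$W(x,h)_i=h^{-1}\int_{\mathcal C_i}w\big((z-x)/h\big)\,dz .$$
The weights $\widetilde W(x,h)_i$ belong in the same way to the kernel $\widetilde w$ of order $s$. Residuals $\widehat\varepsilon_i=Y_i-\widetilde m(x_i)$ come from a Gasser–Müller estimator $\widetilde m$ of order at least $r+s$. Its bandwidth may be any function of the data with values in $[h_*,h_*^{r/(r+s)}]$.

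We consider measurable minimizers $\widehat h$ of criteria
$$\widehat M(h)=Q(h,Y)+\sum_ip_i(h)\widehat\varepsilon_i^{\,2},\tag{2.1}$$
where $Q(h,\cdot)$ is a polynomial of degree at most two and all coefficients are known smooth functions of $h$. Let $M^\circ$ be (2.1) with $\varepsilon_i^2$ in place of $\widehat\varepsilon_i^{\,2}$, and let $M=EM^\circ$. Then
$$G:=\mathrm DM^\circ=\mathrm DM+\sum_ia_i\varepsilon_i+\sum_{i,j}q_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j)\tag{2.2}$$
with nonrandom functions $a_i$ and $q_{ij}=q_{ji}$ of $h$. Assumption $(A_S)$ describes such a selector by the root $h_0$ of $\mathrm DM$ and two numbers: $\eta$ bounds the whole fluctuation of $G$, and $\gamma$ bounds the part involving the observations in $J$.

Let $\omega$ be a weight function. For a pilot bandwidth $g$ put $\psi_i=\widetilde W(\cdot,g)_i$, and let $L_h\varphi(x)=\sum_jW(x,h)_j\varphi(x_j)-\varphi(x)$. The *plug-in criterion* is
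$$\widehat M(h)=k\int\omega\Big\{\Big(\sum_iY_i\,L_h\psi_i\Big)^2+\sum_i\big[W(\cdot,h)_i^2-(L_h\psi_i)^2\big]\widehat\varepsilon_i^{\,2}\Big\}.\tag{2.3}$$
Apart from the factor $k$, this is the criterion of [12, Section 2] with $\omega$ in place of an indicator. The *cross-validation criterion* is
$$\widehat M(h)=\frac kn\sum_i\omega(x_i)\Big(Y_i-\sum_jH_{ij}Y_j\Big)^2,\qquad H_{ij}=\frac{1\{j\ne i\}\,W(x_i,h)_j}{1-W(x_i,h)_i}.\tag{2.4}$$
Both are minimized over $[h_*/\log n,\,h_*\log n]$. From now on $g\asymp n^{-2/(2s+4r+1)}$ is nonrandom, and $\Delta=\frac12\wedge\frac{2s}{2s+4r+1}$.

**Lemma 2.1.** *Assume $(A_G)$, $(A_U)$ and $(A_{BW})$.*

(i) *The plug-in selector with pilot $g$ satisfies $(A_S)$ with $\eta=n^{-\Delta}$ and $\gamma=\eta h_*^{1/2}$.*

(ii) *Cross-validation satisfies $(A_S)$ with $\eta=h_*^{1/2}$ and $\gamma=h_*$.*

(iii) *Let $\bar g$ be a random pilot with $\bar g\in[g/C,Cg]$ w.o.p. and $\bar g/g-1=\widetilde O(\vartheta_n)$. Replacing $g$ by $\bar g$ in (2.3) changes $\log\widehat h$ by $\widetilde O(n^{-\Delta}\vartheta_n)$.*

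For pointwise statements on the plug-in rule we shall assume that, for some such $g$,
$$\bar g/g-1=\widetilde O(n^{-1/2}).\tag{2.5}$$

**Remark.** The pilot recommended in [12, Lemma 2.1] is $n^{-2/(2s+4r+1)}$ times a smooth function of two integrals, which involve $m^{(r)}$, $m^{(r+s)}$ and the variance function. Estimate these functions by smoothing the $Y_i$ and the $\widehat\varepsilon_i^{\,2}$ with bandwidth $1/\log n$. By Lemmas 6.1 and 6.3, the estimates are within $\widetilde O(n^{-1/2})$ of nonrandom functions converging to their targets. Whenever the recommended pilot is well defined, this gives a consistent estimate of it that satisfies (2.5).

## 3. Confidence intervals for $m(x_0)$

### 3.1. Construction of the intervals

The bias-corrected estimator of [12] is $\overline m_h=\sum_i\overline W_iY_i$, where
$$\overline W_i=W(x_0,h)_i+\widetilde W(x_0,h)_i-\sum_jW(x_0,h)_j\widetilde W(x_j,h)_i .$$
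Its equivalent kernel is $K=w+\widetilde w-w*\widetilde w$. Put
$$\widehat V_h=\sum_i\overline W_i^2\widehat\varepsilon_i^{\,2},\qquad \widehat\nu_i=\overline W_i/\widehat V_h^{1/2},\qquad\widehat\rho_h=\sum_i\widehat\nu_i^3\widehat\varepsilon_i^{\,3}.$$
Inversion of the expansion in [12, Proposition 4.1(ii)] gives the interval
$$I_h(u)=\Big(\overline m_h-\Big\{u-\frac{2u^2+1}6\widehat\rho_h\Big\}\widehat V_h^{1/2},\ \infty\Big)$$
of nominal level $\Phi(u)$. For $u>0$ the two-sided interval is $I_h(u)\setminus I_h(-u)$.

To define the correction, let $\widehat M^{(i)}$ be the criterion with $Y_i$ replaced by $\widetilde m(x_i)$ and $\widehat\varepsilon_i$ by zero. The other residuals and the pilot bandwidth are kept fixed. Evaluating all functions at $\widehat h$, set
$$\widehat t_i=\frac{\mathrm D\widehat M^{(i)}-\mathrm D\widehat M}{\mathrm D^2\widehat M},\qquad \widehat\zeta=\sum_i(\mathrm D\widehat\nu_i)\,\widehat\varepsilon_i\,\widehat t_i.\tag{3.1}$$
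Thus $\widehat t_i$ is the one-step approximation to the change in $\log\widehat h$ caused by the $i$th residual. The *corrected interval* is
$$I^*_{\widehat h}(u)=\Big(\overline m_{\widehat h}-\Big\{u-\frac{2u^2+1}6\widehat\rho_{\widehat h}+\widehat\zeta\Big\}\widehat V_{\widehat h}^{1/2},\ \infty\Big).$$
The denominators are nonzero w.o.p., and the definitions are immaterial otherwise.

### 3.2. Distribution of the pivotal quantity

Write $v_i=E\varepsilon_i^2$, $V_h=\sum_i\overline W_i^2v_i$, $\nu_i=\overline W_i/V_h^{1/2}$ and $\nu_i'=\mathrm D\nu_i$. Differentiating $\sum_i\nu_i^2v_i=1$ gives the identity on which the correction rests:
$$\sum_i\nu_i\nu_i'v_i=0.\tag{3.2}$$
Further put
$$S_h=\sum_i\nu_i\varepsilon_i,\quad \Sigma_h=\sum_i\nu_i^2(\varepsilon_i^2-v_i),\quad \rho_h=\sum_i\nu_i^3E\varepsilon_i^3,\quad b_h=\frac{E\overline m_h-m(x_0)}{V_h^{1/2}}.$$
We shall approximate the pivot by $S_h$ plus a small cubic polynomial of the following kind.

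**Definition 3.1.** A polynomial $\Pi$ in $(\varepsilon_i)_{i\in J}$ has *size* $\gamma$ if every $\mathcal B\subset J$ admits a polynomial $\Pi_{\mathcal B}$ of no larger degree, free of the $\varepsilon_i$ with $i\in\mathcal B$, such that for all $q<\infty$
$$\|\Pi\|_q\le C_q\gamma,\qquad\|\Pi-\Pi_{\mathcal B}\|_q\le C_q\gamma(|\mathcal B|/k)^{1/2}.$$

By Hölder's inequality, sizes multiply when polynomials are multiplied. Let $e_l$ be the $l$th elementary symmetric polynomial in the $\nu_i\varepsilon_i$, with $e_0=1$, and put $\pi_l(\Pi)=E(\Pi e_l)$. Since $\|e_l\|_2\le1$, we have $|\pi_l(\Pi)|\le\|\Pi\|_2$. We write $\mathrm{He}_l$ for the Hermite polynomials.

**Proposition 3.1.** *Assume $(A_G)$ and $(A_U)$, and let $h\in\mathcal H$ be nonrandom. Let $\Pi$ have degree at most three and size $\gamma$, where $k^{-1/2}\le\gamma\le n^{-c}$ for some $c>0$. Then, for every $\delta>0$ and uniformly in $h$ and $y$,*
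$$P(S_h+\Pi<y)=\Phi(y)-\phi(y)\Big\{\frac{\rho_h}6\mathrm{He}_2(y)+\sum_{l=0}^3\pi_l(\Pi)\mathrm{He}_l(y)\Big\}+O(n^\delta\gamma^2).$$

## 4. Coverage accuracy

### 4.1. Nonrandom bandwidths

The benchmark is the following version of [12, (4.5)], which does not use Cramér's condition.

**Proposition 4.1.** *Under $(A_G)$ and $(A_U)$, uniformly in nonrandom $h\in\mathcal H$ and bounded $u$, we have $b_h=O(h_*^s+k^{-1})$ and*
$$P\big(m(x_0)\in I_h(u)\big)=\Phi(u)-\phi(u)b_h+O\big(n^\delta(h_*^{2s}+k^{-1})\big).$$

### 4.2. The effect of the bandwidth choice and its removal

With all functions evaluated at $h_0$, define
$$A_n=-\frac1{\mathrm D^2M}\sum_i\nu_i'\big(v_ia_i+q_{ii}E\varepsilon_i^3\big),\qquad B_n=-\frac2{\mathrm D^2M}\sum_{i\ne j}\nu_i'v_i\,q_{ij}\,v_j\nu_j.\tag{4.1}$$
Both are $O(\gamma)$.

**Theorem 4.1.** *Assume $(A_G)$, $(A_U)$ and $(A_S)$, and put $R_n=\gamma^2+h_*^{2s}+k^{-1}$. There is a nonrandom $b_n=O(h_*^s+k^{-1})$, not depending on $u$, such that for every $\delta>0$, uniformly in bounded $u$,*

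(i) $P\big(m(x_0)\in I_{\widehat h}(u)\big)=\Phi(u)-\phi(u)(b_n+A_n+uB_n)+O\big(n^\delta(R_n+\gamma\eta)\big)$,

(ii) $P\big(m(x_0)\in I^*_{\widehat h}(u)\big)=\Phi(u)-\phi(u)b_n+O(n^\delta R_n)$.

*If $\log\widehat h$ and $\widehat\zeta$ are altered by $\widetilde O(\theta_n)$, with $\theta_n\le n^{-c}$, both statements hold with $R_n+\theta_n$ in place of $R_n$.*

The correction thus reduces the bound on the selection effect from $\gamma$ to $n^\delta\gamma^2$. In two-sided intervals $b_n$ and $A_n$ cancel, but $B_n$ does not.

Below, $d_0,v_0,\omega_0$ are the values at $x_0$ of the design density, the variance function and $\omega$. Norms of kernels are $L^2$ norms, and $\mathcal I=\int\omega\,(m^{(r)})^2$.

**Corollary 4.1.** *Assume $(A_G)$, $(A_U)$ and $(A_{BW})$, and let $\widehat h$ be the plug-in selector with a pilot satisfying (2.5).*

(i) *The expansion of Theorem 4.1(i) holds with remainder $o(h_*^s+n^{-\Delta^*})$. Here $A_n=O((h_*/n)^{1/2})$ and*
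$$B_n\sim-\frac{\omega_0v_0\|\widetilde w^{(r)}\|^2}{(2r+1)d_0\|K\|^2\,\mathcal I}\cdot\frac{h_0}{ng^{2r+1}}.$$
*If the third moments of the errors vanish, then*
$$A_n=\Big\{\frac{(-1)^{r+1}(\omega m^{(r)})^{(r)}(x_0)}{(2r+1)\|K\|\,\mathcal I}+o(1)\Big\}\Big(\frac{v_0h_0}{nd_0}\Big)^{1/2}.$$
*In all cases $I_{\widehat h}(u)$ has coverage error $O(n^{-s/(2r+1)}+n^{-\Delta^*})$.*

(ii) *The interval $I^*_{\widehat h}(u)$ has coverage error $O(n^{-s/(2r+1)}+n^{\delta-2r/(2r+1)})$.*

(iii) *For $r=s=2$ and fixed $u>0$, the two-sided coverage error is of exact order $n^{-28/65}$ without the correction and $O(n^{\delta-4/5})$ with it.*

The two exponents in (1.2) are those of $A_n$ and $B_n$, so neither can be increased in the selection term.

**Corollary 4.2.** *Assume $(A_G)$, $(A_U)$ and $(A_{BW})$, and let $\widehat h$ be chosen by cross-validation. Put*
$$\Lambda(z)=\int w(y)w(y+z)\,dy-w(z)-w(-z),\quad \Lambda_1=-(z\Lambda)',\quad \dot K=-\tfrac12K-zK'.$$
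*Then $P(m(x_0)\in I_{\widehat h}(u))=\Phi(u)+c_{CV}\,u\phi(u)h_0+o(h_*)$, where*
$$c_{CV}=\frac{2\omega_0v_0\iint\dot K(y)\Lambda_1(y-z)K(z)\,dy\,dz}{(2r+1)\|w\|^2\|K\|^2\int\omega v}.$$
*The interval $I^*_{\widehat h}(u)$ has coverage error $O(n^{\delta-2/(2r+1)})$.*

### 4.3. Arbitrary selectors

Now let $\widehat h$ be any measurable function of the data with values in $\mathcal H$, used at all points $x$. If $F$ is the distribution function of $\log\widehat h$, define its spread by
$$\sigma(\widehat h)=\int\sqrt{F(t)(1-F(t))}\,dt .$$
Write $I_h(x,u)$ for the uncorrected interval at $x$, fix $a>1$, and put
$$\mathcal E(x)=\int_{-a}^a\big|P\big(m(x)\in I_{\widehat h}(x,u)\big)-\Phi(u)\big|\,du .$$

**Theorem 4.2.** *Assume $(A_G)$ and $(A_U)$, and let $\mathcal X\subset(0,1)$ be a compact interval.*

(i) *For every $\delta>0$ there is a constant $C$, not depending on the selector, such that for large $n$*
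$$\Big(\int_{\mathcal X}\mathcal E(x)^2dx\Big)^{1/2}\le C\big(\sigma(\widehat h)h_*^{1/2}+h_*^s+n^\delta k^{-1}\big).$$

(ii) *Let $m=0$ and let the errors be standard normal. Suppose that $n^{-1/2}\le\eta\le n^{-c}$ and $\eta h_*^{1/2}\ge n^c(h_*^s+k^{-1})$ for some $c>0$. There is a selector with $\sigma(\widehat h)\asymp\eta$ and $\mathcal E(x)\asymp\eta h_*^{1/2}$ for every $x\in\mathcal X$. There is another with $\sigma(\widehat h)\asymp\eta$ and $\mathcal E(x_0)\asymp\eta$.*

Part (i) covers the plug-in rule with *any* pilot in $[g/C,Cg]$. By Lemma 2.1, this rule, clipped to $\mathcal H$, has $\sigma(\widehat h)=O(n^{\delta-\Delta})$. For $r=s=2$ its averaged error is therefore $O(n^{-2/5})$, whereas (1.1) gives $O(n^{\delta-4/13})$.

The intervals are nested in $u\in[-a,a]$ w.o.p. Hence the error at a single level $|u|\le a-1$ is at most $C\mathcal E(x)^{1/2}+o(1)$. Since $\sigma(\widehat h)\le\log C_0$, this error tends to zero in measure on $\mathcal X$ for every selector with values in $\mathcal H$, consistent or not.

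## 5. Discussion

1) Compared with [12], we drop Cramér's condition and need $\max(2r,r+s)$ instead of $2r+s$ derivatives. On the other hand, we assume smoother kernels, a smooth weight function and restricted ranges for the bandwidths. Corollary 4.1 also requires (2.5), which is stronger than consistency of the pilot. For a general pilot our improvement is the averaged one of Theorem 4.2.

2) Section 5 of [12] argues that $n^{-\Delta'}$ is the true order of the selection effect. Under our assumptions this is not so for $s\le2r+2$. The bias of the selector does not contribute to the leading term. Neither do the terms of (2.2) that pair an error in $J$ with one outside $J$, since they average to zero.

3) A bandwidth computed without the observations in $J$ has no selection effect, as one sees by conditioning. Such a bandwidth varies with $x_0$, however. The correction (3.1) keeps one bandwidth and one estimated curve, and the $\widehat t_i$ are computed once for all points.

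4) We do not improve the terms that are already present for a nonrandom bandwidth, and we do not claim that the remainder in Theorem 4.1(ii) is sharp.

## 6. Appendix

### 6.1. Assumptions

$(A_G)$ The design satisfies $\int_0^{x_i}d(t)\,dt=(i-1/2)/n$ for a positive continuous density $d$ on $[0,1]$, and $x_0\in(0,1)$. All kernels are infinitely differentiable on $\mathbb R$ with compact support. The kernels $w,\widetilde w$ vanish outside $[-1,1]$ and have exact orders $r,s\ge2$. Finally, $m\in C^{r+s}[0,1]$.

$(A_U)$ The errors are independent and centered, $v_i=v(x_i)$ for a positive continuous function $v$, and $\sup_{n,i}E|\varepsilon_i|^q<\infty$ for every $q$.

$(A_{BW})$ The function $\omega\ge0$ is infinitely differentiable with compact support in $(0,1)$, $\omega(x_0)>0$, and $\mathcal I>0$. For the plug-in rule, also $m\in C^{2r}[0,1]$.

$(A_S)$ There are nonrandom $h_0$, $\gamma$, $\eta$ with $\mathcal H_0=[h_0/e,eh_0]\subset\mathcal H$ and $(h_*/n)^{1/2}\le\gamma\le\eta\le n^{-c}$ such that the following holds on $\mathcal H_0$ for every $l\ge0$.

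- $\mathrm DM(h_0)=0$, $\ 0<c\le\mathrm D^2M\le C$ and $|\mathrm D^3M|\le C$.
- The numbers $\iota_i=(\mathrm D^la_i)^2+\sum_j(\mathrm D^lq_{ij})^2$ satisfy $\sum_i\iota_i\le C_l\eta^2$ and $\max_{i\in J}\iota_i\le C_l\gamma^2/k$.
- $|\mathrm D^lp_i|\le C_l/n$, and $p_i=0$ for $x_i$ outside a fixed compact subset of $(0,1)$.
- W.o.p., $\widehat h\in\mathcal H_0$ and $\mathrm D\widehat M(\widehat h)=0$.

### 6.2. Some technical lemmas

We assume $(A_G)$ and $(A_U)$ throughout. A *form* is a linear combination of the centered powers $\varepsilon_i^l-E\varepsilon_i^l$, $l\le3$, and of products of two of them with different indices. Its *norm* is the Euclidean norm of its coefficients.

**Lemma 6.1.** *A form $Z$ of norm $O(\gamma)$ satisfies $\|Z\|_q\le C_q\gamma$. Suppose its coefficients depend smoothly on at most three parameters, which range over intervals of length between $c$ and $C\log n$. If the partial derivatives of order at most one in each parameter also have norm $O(\gamma)$, then $\sup|Z|=\widetilde O(\gamma)$.*

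*Proof.* For martingale differences and $q\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum\xi_j\|_q^2\le C_q\sum\|\xi_j\|_q^2$. Apply this once to the linear part and twice to the bilinear part; compare [15]. The supremum is bounded by a constant times the sum of the integrals of the absolute values of $Z$ and of the stated derivatives. Markov's inequality with large $q$ finishes the proof. □

For a kernel $K$ put $K_0=K$ and $K_{l+1}=-(zK_l)'$, so that $\mathrm D^l\{h^{-1}K(\cdot/h)\}=h^{-1}K_l(\cdot/h)$. Let $z_i=(x_i-x_0)/h$.

**Lemma 6.2.** *Uniformly in $h\in\mathcal H$, the weights $\overline W_i$ vanish outside $J$ and*
$$\mathrm D^l\overline W_i=h^{-1}\ell_i\{K_l(z_i)+O(k^{-1})\},\qquad|\mathrm D^l\nu_i|\le C_lk^{-1/2},\tag{6.1}$$
$$V_h\sim\frac{v_0\|K\|^2}{nhd_0},\qquad \nu_i=\frac{K(z_i)+o(1)}{nhd_0V_h^{1/2}},\qquad\nu_i'=\frac{\dot K(z_i)+o(1)}{nhd_0V_h^{1/2}}.\tag{6.2}$$
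*Moreover, $|b_h|+|\mathrm Db_h|=O(h_*^s+k^{-1})$.*

*Proof.* The first formula follows by differentiating under the integrals and comparing the sum in $\overline W_i$ with a convolution. Since $n\ell_i\to d_0$ on $J$ and $\int KK_1=-\|K\|^2/2$, Riemann sums give the formula for $V_h$ and $\mathrm DV_h/V_h\to-1$. This yields the rest of (6.1) and (6.2).

The function equal to $x_i-z$ on $\mathcal C_i$ has integral zero over each $[x_i,x_{i+1}]$, so it has a primitive of order $n^{-2}$. Taylor's formula and integration by parts therefore give, for $\varphi$ bounded in $C^2$ and $x$ in a compact subset of $(0,1)$,
$$\sum_iW(x,h)_i\varphi(x_i)=\int w(z)\varphi(x+hz)\,dz+O(n^{-2}h^{-1}).$$
The same holds for $\widetilde w$, $w_1$ and $\widetilde w_1$. Applying it to both smoothing steps, we obtain
$$\mathrm D^lE\overline m_h=\int K_l(z)m(x_0+hz)\,dz+O(n^{-2}h^{-1}),\qquad l=0,1.$$
The kernel $K$ has order $r+s$, and the moments of $K_1$ of order less than $r+s$ vanish. This gives the last assertion. □

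**Lemma 6.3.** *For $x_i$ in a fixed compact subset of $(0,1)$, $\max_i|\widehat\varepsilon_i-\varepsilon_i|=\widetilde O(k^{-1/2})$. Let nonrandom coefficients $c_i$, supported there, satisfy $|c_i|\le C/k$ and $\sum|c_i|\le C$. Then*
$$\sum_ic_i(\widehat\varepsilon_i^{\,2}-\varepsilon_i^2)=\widetilde O(k^{-1}).$$
*This is uniform in up to two parameters as in Lemma 6.1, if the derivatives of the $c_i$ obey the same bounds.*

*Proof.* For a fixed admissible bandwidth $f$, write $\widetilde m(x_i)-m(x_i)=\beta_i+\sum_jT_{ij}\varepsilon_j$. Here $|\beta_i|\le C(f^{r+s}+n^{-1})\le Ck^{-1/2}$, $|T_{ij}|\le C/k$ and $\sum_j|T_{ij}|\le C$. The derivatives in $\log f$ satisfy the same bounds. Lemma 6.1 gives the first assertion, uniformly in $f$. The variable $\sum_ic_i\varepsilon_i(\beta_i+\sum_jT_{ij}\varepsilon_j)$ has mean $O(k^{-1})$, and its centered part is a form of norm $O(k^{-1})$. Lemma 6.1 now gives the second assertion. □

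Consequently, uniformly on $\mathcal H$,
$$\widehat V_h/V_h=1+\Sigma_h+\widetilde O(k^{-1}),\qquad\widehat\rho_h=\rho_h+\widetilde O(k^{-1}),\qquad \mathrm D\widehat\nu_i=\nu_i'+\widetilde O(k^{-1}).\tag{6.3}$$
Put $X_h=S_h+b_h-S_h\Sigma_h/2$. Since $\Sigma_h=\widetilde O(k^{-1/2})$, the event $m(x_0)\in I_h(u)$ takes the form
$$X_h+\frac{2u^2+1}6\rho_h+\widetilde O(h_*^{2s}+k^{-1})<u,\tag{6.4}$$
simultaneously for $h\in\mathcal H$ and bounded $u$. These bounds, and those of the next two proofs, are uniform in $x_0\in\mathcal X$.

### 6.3. Proofs

*Proof of Proposition 3.1.* Fix a small $\delta>0$ and put $T=n^{-\delta}k^{1/2}/\gamma\le k$. The claimed approximation has a bounded derivative, and its Fourier–Stieltjes transform is
$$\chi(\tau)=e^{-\tau^2/2}\Big\{1+\frac{\rho_h}6(i\tau)^3+\sum_l\pi_l(\Pi)(i\tau)^{l+1}\Big\}.$$
By Esseen's smoothing inequality [6, Section XVI.3], the error is at most
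$$C\int_{-T}^T\big|Ee^{i\tau(S_h+\Pi)}-\chi(\tau)\big|\frac{d\tau}{|\tau|}+\frac CT,$$
and $1/T\le n^\delta\gamma^2$. Write $\chi_j=Ee^{i\tau\nu_j\varepsilon_j}$.

Let first $|\tau|\le n^\delta$. Taylor's formula gives
$$Ee^{i\tau(S_h+\Pi)}=e^{-\tau^2/2}\Big\{1+\frac{\rho_h}6(i\tau)^3\Big\}+i\tau E(\Pi e^{i\tau S_h})+O(|\tau|n^{C\delta}\gamma^2).$$
Let $\Pi=\sum_{|I|\le3}\Pi^I$ be the orthogonal Hoeffding decomposition. As $\Pi^I$ has mean zero in each of its variables,
$$E(\Pi^Ie^{i\tau S_h})=E\Big[\Pi^I\prod_{j\in I}(e^{i\tau\nu_j\varepsilon_j}-1)\Big]\prod_{j\notin I}\chi_j .$$
This equals
$$e^{-\tau^2/2}(i\tau)^{|I|}E\Big[\Pi\prod_{j\in I}\nu_j\varepsilon_j\Big]+O\big(n^{C\delta}\|\Pi^I\|_2\,k^{-(|I|+1)/2}\big).$$
There are $O(k^l)$ sets with $|I|=l$, so by Cauchy–Schwarz the remainders sum to $O(n^{C\delta}\gamma k^{-1/2})$. This range therefore contributes $O(n^{C\delta}\gamma^2)$.

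Now let $n^\delta\le|\tau|\le T$, and put $y_\tau=c_1\min(1,k^{1/2}/|\tau|)\ge c_1k^{-1/2}$ for a small constant $c_1$. The kernel $K$ is Lipschitz, nonzero and compactly supported. Hence $y_\tau\le|K|\le2y_\tau$ on an interval of length at least $cy_\tau$. By (6.1), at least $cy_\tau k$ indices satisfy $|\nu_j|\asymp y_\tau k^{-1/2}$. For these, $|\tau\nu_j|$ is small, so $(A_U)$ gives $|\chi_j|\le\exp(-c\tau^2\nu_j^2)$.

There are enough such indices to form a set $\mathcal B$ with $|\mathcal B|=\lceil n^\delta\max(1,k/\tau^2)\rceil$. For any set $I$ of bounded cardinality,
$$\prod_{j\in\mathcal B\setminus I}|\chi_j|\le C\exp(-cn^\delta).\tag{6.5}$$
The polynomial $Z=\Pi-\Pi_{\mathcal B}$ satisfies $\|\tau Z\|_q\le C_q\max(n^{-\delta/2},\gamma n^{\delta/2})$, which is a negative power of $n$. Given $\lambda$, we may thus replace $e^{i\tau Z}$ by a Taylor polynomial of fixed degree, with error $O(n^{-\lambda})$.

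Decompose each power $Z^l$ in Hoeffding's way with respect to the variables in $\mathcal B$. There are polynomially many components. Each is bounded in $L^2$ and involves at most $3l$ of these variables. Since $\Pi_{\mathcal B}$ involves none of them, integrating out the remaining ones produces the factor (6.5). Hence $Ee^{i\tau(S_h+\Pi)}=O(n^{-\lambda})$ in this range, and the same holds for $\chi(\tau)$. As $\delta$ was arbitrary, the assertion follows. □

*Proof of Proposition 4.1.* By Lemma 6.1, $S_h$ has size $1$ and $\Sigma_h$ has size $k^{-1/2}$. Direct calculation gives, for $\Pi=S_h\Sigma_h$,
$$\pi_0=\rho_h,\qquad\pi_1=O(k^{-1}),\qquad\pi_2=\rho_h+O(k^{-1}),\qquad\pi_3=0.$$
Apply Proposition 3.1 to $\Pi_0=b_h-S_h\Sigma_h/2+(2u^2+1)\rho_h/6$. At $y=u$ the expression in braces is
$$b_h+\rho_h\Big(\frac{u^2-1}6-\frac{u^2}2+\frac{2u^2+1}6\Big)+O(k^{-1})=b_h+O(k^{-1}).\tag{6.6}$$
The expansion is Lipschitz in $y$, so the remainder in (6.4) changes the probability by $O(n^\delta(h_*^{2s}+k^{-1}))$. □

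*Proof of Theorem 4.1.* **Step 1: the selector.** Let $\mathcal F$ be generated by the $\varepsilon_j$ with $j\notin J$, and put $\widetilde G=E(G\mid\mathcal F)$. Then
$$G_J:=G-\widetilde G=\sum_{i\in J}\widetilde a_i\varepsilon_i+\sum_{i,j\in J}q_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j),\qquad\widetilde a_i=a_i+2\sum_{j\notin J}q_{ij}\varepsilon_j .$$
By Lemmas 6.1 and 6.3 we have, uniformly on $\mathcal H_0$ and in $i\in J$, for $l\le2$,
$$\begin{gathered}\mathrm D^l(\widetilde G-\mathrm DM)=\widetilde O(\eta),\qquad \mathrm D^lG_J=\widetilde O(\gamma),\\ \mathrm D^l\widetilde a_i=\widetilde O(\gamma k^{-1/2}),\qquad\mathrm D^l(\mathrm D\widehat M-G)=\widetilde O(k^{-1}).\end{gathered}\tag{6.7}$$
Thus w.o.p. $\mathrm D\widetilde G\ge c/2$, and $\widetilde G$ has a unique root $\widetilde h\in\mathcal H_0$. Put $\widetilde h=h_0$ otherwise. This bandwidth is $\mathcal F$-measurable, and $\log(\widetilde h/h_0)=\widetilde O(\eta)$.

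The equation $\mathrm D\widehat M(\widehat h)=0$ gives $\widetilde G(\widehat h)=-G_J(\widehat h)+\widetilde O(k^{-1})$. Hence $\log(\widehat h/\widetilde h)=\widetilde O(\gamma+k^{-1})$, and Taylor's formula sharpens this to
$$\log(\widehat h/\widetilde h)=\Gamma+\widetilde O(R_n),\qquad\Gamma=-G_J(\widetilde h)/\mathrm D\widetilde G(\widetilde h).$$
Unless stated otherwise, all functions of $h$ are now evaluated at $\widetilde h$. Put $S'=\sum_i\nu_i'\varepsilon_i$. Uniformly on $\mathcal H$ we have $\mathrm D^2S_h=\widetilde O(1)$ and $\mathrm D\Pi_0=\widetilde O(h_*^s+k^{-1/2})$. By (6.4), the event $m(x_0)\in I_{\widehat h}(u)$ therefore becomes
$$S_{\widetilde h}+\Pi_0+\Gamma S'+\widetilde O(R_n)<u.\tag{6.8}$$
For $I^*_{\widehat h}(u)$, subtract $\widehat\zeta$ on the left.

**Step 2: the correction.** Let $\Gamma^{(i)}$ be $\Gamma$ with $\varepsilon_i$ set to zero. For $i\in J$,
$$\Gamma-\Gamma^{(i)}=-\frac{N_i}{\mathrm D\widetilde G},\qquad N_i=\varepsilon_i\Big(a_i+2\sum_{j\ne i}q_{ij}\varepsilon_j\Big)+q_{ii}\varepsilon_i^2 .$$
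Both $N_i$ and $\mathrm DN_i$ are $\widetilde O(\gamma k^{-1/2})$, uniformly on $\mathcal H_0$. Since $Q$ is quadratic, for every $h$
$$\mathrm D\widehat M-\mathrm D\widehat M^{(i)}=\widehat\varepsilon_i\Big(a_i+2\sum_{j\ne i}q_{ij}\varepsilon_j\Big)+(q_{ii}-\mathrm Dp_i)(2\varepsilon_i\widehat\varepsilon_i-\widehat\varepsilon_i^{\,2})+\widehat\varepsilon_i^{\,2}\,\mathrm Dp_i.\tag{6.9}$$
By Lemma 6.3 and $|\mathrm Dp_i|\le C/n\le C\gamma k^{-1/2}$, this is $N_i+\widetilde O(\gamma/k)$. Together with (6.7) it follows that
$$\widehat t_i=\Gamma-\Gamma^{(i)}+\widetilde O\big(\gamma k^{-1/2}(\gamma+k^{-1/2})\big).$$
The sum (3.1) has $O(k)$ terms, with weights $\widetilde O(k^{-1/2})$. Using (6.3), we get
$$\widehat\zeta=\zeta+\widetilde O(R_n),\qquad\zeta=\sum_i\nu_i'\varepsilon_i(\Gamma-\Gamma^{(i)}).\tag{6.10}$$

**Step 3: the cancellation.** Condition on $\mathcal F$, put $\gamma_1=n^\delta\gamma$, and write
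$$\Gamma=\sum_{i\in J}\alpha_i\varepsilon_i+\sum_{i,j\in J}\beta_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j).$$
On an $\mathcal F$-measurable event of overwhelming probability, $\alpha_i^2+\sum_j\beta_{ij}^2\le\gamma_1^2/k$ for all $i\in J$. There $\Gamma$ has size $\gamma_1$, as one sees by deleting the terms with an index in $\mathcal B$ and using Lemma 6.1. So has $\Gamma S'$.

Replacing $\varepsilon_i^2$ and $\varepsilon_i^3$ in $\zeta$ by their expectations gives
$$\zeta_1=\widetilde A+\sum_{j\in J}c_j\varepsilon_j,\qquad\widetilde A=\sum_i\nu_i'(v_i\alpha_i+\beta_{ii}E\varepsilon_i^3),\qquad c_j=2\sum_{i\ne j}\nu_i'v_i\beta_{ij}.$$
The difference $\zeta-\zeta_1$ is a form of norm $O(\gamma_1k^{-1/2})$. We have $\widetilde A=O(\gamma_1)$ and, by Cauchy–Schwarz, $c_j=O(\gamma_1k^{-1/2})$. Hence $\zeta_1$ has size $\gamma_1$, and
$$\sum_l\pi_l(\zeta_1)\mathrm{He}_l(u)=\widetilde A+u\widetilde B,\qquad\widetilde B=\sum_jc_j\nu_jv_j .$$

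Next, $\Gamma S'-\zeta=\sum_i\nu_i'\varepsilon_i\Gamma^{(i)}$ has mean zero. Let $e_l^{(i)}$ be $e_l$ with $\varepsilon_i$ set to zero, so that $e_l=e_l^{(i)}+\nu_i\varepsilon_ie_{l-1}^{(i)}$. For $l\ge1$, independence gives
$$\pi_l(\Gamma S'-\zeta)=\sum_i\nu_i'\nu_iv_i\,E\big(\Gamma^{(i)}e_{l-1}^{(i)}\big)=\pi_{l-1}(\Gamma)\sum_i\nu_i'\nu_iv_i+O(\gamma_1k^{-1/2}).$$
Here we used $\|\Gamma-\Gamma^{(i)}\|_2=O(\gamma_1k^{-1/2})$, $\|e_l-e_l^{(i)}\|_2=O(k^{-1/2})$ and $\sum_i|\nu_i\nu_i'|=O(1)$. The main term vanishes by (3.2). Therefore
$$\pi_l(\Gamma S')=\pi_l(\zeta_1)+O(\gamma_1k^{-1/2}),\qquad l=0,\dots,3.\tag{6.11}$$

**Step 4: the coverage probabilities.** Apply Proposition 3.1 conditionally to $\Pi_0+\Gamma S'$ and to $\Pi_0+\Gamma S'-\zeta_1$. Both have size $\gamma_1+h_*^s+k^{-1/2}$. By (6.6) and (6.11), the two conditional probabilities at $y=u$ are
$$\Phi(u)-\phi(u)(b_{\widetilde h}+\widetilde A+u\widetilde B)\qquad\text{and}\qquad\Phi(u)-\phi(u)b_{\widetilde h},$$
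up to $O(n^{3\delta}R_n)$. The remainders in (6.8) and (6.10), and $\zeta-\zeta_1$, are absorbed because the expansions are Lipschitz in $y$. Taking expectations proves (ii) with $b_n=Eb_{\widetilde h}$.

In $\widetilde A$ and $\widetilde B$, replace $\widetilde h$ by $h_0$ and $\mathrm D\widetilde G(\widetilde h)$ by $\mathrm D^2M(h_0)$. By (6.7) and $(A_S)$, the error is $\widetilde O(\gamma\eta)$. Then $\widetilde B$ becomes $B_n$. The variable replacing $\widetilde A$ has bounded variance and mean $A_n$, because $E\widetilde a_i(h_0)=a_i(h_0)$. This proves (i).

Finally, the alterations allowed in the theorem only add $\widetilde O(\theta_n)$ to (6.8). □

*Proof of Lemma 2.1.* Let $\kappa=\int z^rw(z)\,dz/r!$ and $L_h^0\varphi(x)=\int w(z)\varphi(x+hz)\,dz-\varphi(x)$. By Taylor's formula,
$$\mathrm D^lL_h^0\varphi(x)=h^r\int\xi_l(z)\varphi^{(r)}(x+hz)\,dz,\qquad|\mathrm D^l(L_h-L_h^0)\varphi|\le C_l\|\varphi'\|_\infty/n,\tag{6.12}$$
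where $\xi_l$ is bounded, vanishes outside $[-1,1]$ and has integral $r^l\kappa$. We first take $h\asymp h_*$.

(i) Here $Q=\sum Q_{ij}Y_iY_j$ with $Q_{ij}=k\int\omega\,L_h\psi_i\,L_h\psi_j$. The $j$th derivative of $\psi_i$ is $(-1)^j\ell_ig^{-j-1}\{\widetilde w^{(j)}((x_i-x)/g)+o(1)\}$. Since $h/g\to0$ and $(ng)^{-1}=o((h/g)^r)$, (6.12) gives
$$\mathrm D^lQ_{ij}=\frac{(2r)^lk\kappa^2h^{2r}\ell_i\ell_j}{g^{2r+1}}\Big\{\omega(x_i)\int\widetilde w^{(r)}(y)\widetilde w^{(r)}\Big(y+\frac{x_j-x_i}g\Big)dy+o(1)\Big\}.\tag{6.13}$$
Also $Q_{ij}=0$ for $|x_i-x_j|>4g$. Thus $\mathrm D^lp_i=O(n^{-1})$ and $\sum_j(\mathrm D^lq_{ij})^2=O(n^{-2}+n^{-3}g^{-4r-1})$.

Put $m_g=\sum_jm(x_j)\psi_j$ and $m_g^0(x)=\int\widetilde w(z)m(x+gz)\,dz$, so that $m_g-m_g^0=O(n^{-1})$. We have $a_i=2k\,\mathrm D\int\omega\,L_h\psi_i\,L_hm_g$. Replacing $L_h$ by $L_h^0$ and $m_g$ by $m_g^0$ changes $\mathrm D^la_i$ by
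$$O\big(k(h/g)^rn^{-2}+kh^rn^{-2}g^{-1}\big)=o(n^{-1}).$$
Move the first $L_h^0$ to the other factor by taking its adjoint, and apply (6.12) twice. As $m\in C^{2r}$ and $\int\psi_i=\ell_i$,
$$\mathrm D^la_i=2(2r)^{l+1}k\kappa^2h^{2r}\ell_i\big\{(-1)^r(\omega m^{(r)})^{(r)}(x_i)+o(1)\big\}.\tag{6.14}$$
Hence $\iota_i=O(n^{-1-2\Delta})$ for all $i$, which gives the stated $\eta$ and $\gamma$.

The mean is $M=k\int\omega\{(L_hm_g)^2+\sum_iW(\cdot,h)_i^2v_i\}$. For $l\ge1$, therefore,
$$\mathrm D^lM=k\big\{(2r)^lC_2h^{2r}(1+o(1))+(-1)^lC_1(nh)^{-1}(1+o(1))\big\},\tag{6.15}$$
with $C_1=\|w\|^2\int\omega v/d$ and $C_2=\kappa^2\mathcal I$. So $\mathrm DM$ has a root $h_0\asymp h_*$, the first condition of $(A_S)$ holds, and
$$\mathrm D^2M(h_0)\sim2r(2r+1)kC_2h_0^{2r}\sim(2r+1)kC_1/(nh_0).\tag{6.16}$$
On the whole search range (6.15) remains valid, and the coefficient bounds lose only powers of $\log n$. Thus $\mathrm D\widehat M-\mathrm DM=\widetilde O(\eta)$ there. W.o.p., $\mathrm D\widehat M$ is negative to the left of $\mathcal H_0$ and positive to its right, which gives the last condition of $(A_S)$.

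(ii) Let $\Omega=\mathrm{diag}(\omega(x_i)/n)$ and $\mathbf m=(m(x_i))_i$. Now $p_i=0$, and $Q$ has the matrix $k(I-H)^\top\Omega(I-H)$. Riemann sums show that $\mathrm D^lq_{ij}=O(n^{-1})$, that $q_{ij}=0$ for $|x_i-x_j|>3h$, and that
$$q_{ij}=\frac k{n^2d_0h}\big\{\omega_0\Lambda_1(z_i-z_j)+o(1)\big\},\qquad i,j\in J,\ i\ne j.\tag{6.17}$$
The $i$th entry of $(I-H)\mathbf m$ is $-L_hm(x_i)/(1-W(x_i,h)_i)$. Applying $\mathrm D^l$ to it gives $-r^l\kappa h^r(m^{(r)}(x_i)+o(1))$. Near the support of $\omega$, the column sums of $H$ tend to $1$ and those of its derivatives tend to $0$. By continuity of $\omega m^{(r)}$,
$$\mathrm D^la_i=o(kh^r/n)=o(k^{1/2}/n).\tag{6.18}$$
Hence $\iota_i=O(k/n^2)$, which gives $\eta=h_*^{1/2}$ and $\gamma=h_*$. Formula (6.15) holds with $C_1=\|w\|^2\int\omega v$ and $C_2=\kappa^2\int\omega d\,(m^{(r)})^2$, and we conclude as in (i).

(iii) The operator $g\,\partial/\partial g$ replaces $\widetilde w$ by $\widetilde w_1$, whose moments of order less than $s$ vanish. The bounds on the coefficients in (i) persist under it. By (6.12), it maps $\mathrm DM$ to a term $O(g^s+kh^r/n)=O(n^{-\Delta})$. Lemmas 6.1 and 6.3 then show that it maps $\mathrm D\widehat M$ to a term $\widetilde O(n^{-\Delta})$, uniformly over the search range and over pilots in $[g/C,Cg]$. So w.o.p. both minimizers are stationary points in $\mathcal H_0$, where $\mathrm D^2\widehat M\ge c/2$. The mean value theorem gives the assertion. □

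*Proof of Corollaries 4.1 and 4.2.* Consider the plug-in rule. By (6.9) and the bounds just obtained, the derivatives of $\widehat\zeta$ in $\log h$ and $\log g$ are $\widetilde O(\gamma)$. By Lemma 2.1(iii), Theorem 4.1 therefore applies with $\theta_n=n^{-\Delta-1/2}$.

Since $\int\dot K=1/2$, (6.2) gives $\sum_j\nu_jv_j\sim v_0V_h^{-1/2}$ and $\sum_i\nu_i'v_i\sim\frac12v_0V_h^{-1/2}$. Inserting (6.13), (6.14) and (6.16) into (4.1), and using $q_{ii}=O(n^{-1})$, gives the statements on $A_n$ and $B_n$.

Because $\Delta>1/(4r+2)$ and $r\ge2$, each of $\gamma\eta$, $\theta_n$ and $k^{-1}$ is smaller than $n^{-\Delta^*}$ by a power of $n$. This proves (i). Part (ii) follows from $\gamma^2+\theta_n\le2n^{-2\Delta}$ and $2\Delta>(s\wedge2r)/(2r+1)$. For $r=s=2$,
$$|B_n|\asymp n^{-28/65},\quad\gamma\eta=n^{-93/130},\quad\gamma^2=n^{-53/65},\quad\theta_n=n^{-21/26},\quad h_*^{2s}=k^{-1}=n^{-4/5}.$$
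Subtracting the expansions at $u$ and $-u$ gives (iii).

For cross-validation, (6.18) and $q_{ii}=O(n^{-1})$ give $A_n=o(h_*)$. By (6.2), (6.16) and (6.17), $B_n=-c_{CV}h_0+o(h_*)$. Finally, $\gamma\eta=h_*^{3/2}$ and $|b_n|+R_n=O(h_*^2)$. □

*Proof of Theorem 4.2.* (i) Index all quantities by $t=\log h$, and let $\widehat t=\log\widehat h$. At a point $x$ put $c_t(u)=u-(2u^2+1)\rho_t/6$. For large $n$, this function has $u$-derivative at least $1/2$ on $[-a,a]$ and a bounded $t$-derivative. Define
$$\mathcal D_x(u)=P\big(X_{\widehat t}<c_{\widehat t}(u)\big)-\int P\big(X_t<c_t(u)\big)\,dF(t).$$
W.o.p., the remainder in (6.4) affects the coverage event only for a set of $u$ of measure $O(n^\delta(h_*^{2s}+k^{-1}))$. With the proof of Proposition 4.1 this gives
$$\mathcal E(x)\le\mathcal E_1(x)+C(h_*^s+n^\delta k^{-1}),\qquad\mathcal E_1(x)=\int_{-a}^a|\mathcal D_x(u)|\,du.$$

Put
$$\Psi_x(t)=\int_{-a}^a\operatorname{sign}(\mathcal D_x(u))\,1\{X_t<c_t(u)\}\,du .$$
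We have $|\Psi_x(t)-\Psi_x(t')|\le C(|X_t-X_{t'}|+|t-t'|)$. So $\Psi_x$ is absolutely continuous, and $E\Psi_x'(t)^2\le C$. Writing $\Psi_x(\widehat t)$ as its value at the left endpoint plus $\int1\{\widehat t>t\}\Psi_x'(t)\,dt$, we obtain
$$\mathcal E_1(x)=E\Psi_x(\widehat t)-\int E\Psi_x(t)\,dF(t)=\int\operatorname{Cov}\big(1\{\widehat t>t\},\Psi_x'(t)\big)\,dt .$$

Let $x$ run through a grid in $\mathcal X$ of mesh $7C_0h_*$. The variables $\Psi_x'(t)$ then depend on disjoint sets of errors and are independent. Bessel's inequality gives
$$\sum_x\operatorname{Cov}\big(1\{\widehat t>t\},\Psi_x'(t)\big)^2\le CF(t)(1-F(t)).$$
By Minkowski's inequality, $\sum_x\mathcal E_1(x)^2\le C\sigma(\widehat h)^2$. Integrating over the shifts of the grid yields $\int_{\mathcal X}\mathcal E_1^2\le Ch_*\sigma(\widehat h)^2$.

(ii) For a unit vector $(c_i)$, minimize over $\mathcal H$ the criterion
$$\tfrac12\log^2(h/h_*)-\eta\log(h/h_*)\sum_ic_iY_i.$$
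Then $\log(\widehat h/h_*)$ is a clipped $N(0,\eta^2)$ variable, so $\sigma(\widehat h)\asymp\eta$. Also $B_n=0$ and $A_n=\eta\sum_i\nu_i'c_i$, where $\sum_i\nu_i'\asymp k^{1/2}$.

For $c_i=n^{-1/2}$, assumption $(A_S)$ holds at every point with $\gamma=\eta h_*^{1/2}$, and $A_n\asymp\gamma$. For $c_i=|J|^{-1/2}1\{i\in J\}$, it holds at $x_0$ with $\gamma=\eta$, and again $A_n\asymp\gamma$. In both cases $A_n$ dominates all other error terms in Theorem 4.1(i). □
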